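# One Exchange Lemma for Consecutive Partitions and Consecutive Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that a convex score function has a consecutive optimal partition into at most $t$ blocks, and into exactly $t$ blocks if it is also subadditive. The proof rests on one three-point application of Jensen's inequality. The same inequality shows that convex, subadditive score functions are consecutive submodular, with no smoothness assumption.

## 1 Preliminaries

Fix $\mathcal V=\{1,\dots,n\}$ and points $p_i=(x_i,y_i)$ with $x_i\in\mathbb R$ and $y_i>0$. In scan statistics, $x_i$ is a measurement at location $i$ and $y_i$ is its baseline. The points are indexed by the *priority* $g(x,y)=x/y$, so that

$$g(p_1)\le g(p_2)\le\cdots\le g(p_n),$$

with ties in any order. For $S\subseteq\mathcal V$ write $p_S=\sum_{i\in S}p_i$. Our terminology follows Pehlivanian [Pehl].

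**Definition 1.** A continuous $f\colon\mathbb R\times(0,\infty)\to\mathbb R$ is a *score function* if $f(p)\to0$ whenever $p\to0$ within a wedge $\mathcal W(\mu_1,\mu_2)=\{(x,y):y>0,\ \mu_1\le x/y\le\mu_2\}$, where $\mu_1\le\mu_2$ are finite. We put $f(0)=0$ and call $F(S)=f(p_S)$ the *restriction* of $f$.

The *score* of a partition $\mathcal P$ of $\mathcal V$ into nonempty blocks is $\sum_{S\in\mathcal P}F(S)$. The two programs of interest are

$$\max_{|\mathcal P|\le t}\ \sum_{S\in\mathcal P}F(S)\qquad(t\ge1),\tag{1}$$

$$\max_{|\mathcal P|=t}\ \sum_{S\in\mathcal P}F(S)\qquad(1\le t\le n).\tag{2}$$

**Definition 2.** The sets $U_j^k=\{j,\dots,k\}$, $1\le j\le k\le n$, are called *consecutive*, as are partitions made up of such sets. $F$ has the *Weak Consecutive Partitions Property* (WCPP) if (1) has a consecutive maximizer for all data and all $t$. It has the *Consecutive Partitions Property* (CPP) if the same holds for (2).

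One cannot ask that every maximizer be consecutive, since for $f(x,y)=x$ all partitions tie. The central theorem of [Pehl], attributed there to [PehlNeill], is the following.

**Theorem 1.** *Let $F$ be the restriction of a score function $f$.*

*(i) If $f$ is convex, $F$ has WCPP.*

*(ii) If $f$ is convex and subadditive, $F$ has CPP.*

*(iii) Program (1) under WCPP, and program (2) under CPP, can be solved exactly with $\mathcal O(n^2t)$ arithmetic operations, comparisons and evaluations of $f$ in the worst case.*

The principal addition made in [Pehl] concerns a weakening of submodularity.

**Definition 3.** $F$ is *(strongly) consecutive submodular* if all consecutive $U,V\subseteq\mathcal V$ satisfy

$$F(U)+F(V)\ge F(U\cup V)+F(U\cap V).\tag{3}$$

**Proposition 1.** *The restriction of a convex, subadditive score function is strongly consecutive submodular.*

In [Pehl, Proposition 3 and Corollary 3] this is obtained for $f$ of class $C^2$ and positive $x_i$. Neither assumption is needed here. We derive Theorem 1 and Proposition 1 from a single lemma, and the proofs use none of the cited results.

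### 1.1 Exchange Methods

Results like Theorem 1(i) have been reached by three routes.

The first is polyhedral. One identifies the vertices of the partition polytope $\operatorname{conv}\{p_S:S\subseteq\mathcal V\}$, which settles the case of two blocks. One then rearranges pairs of blocks and shows that the process stops. This line of work goes back to Chakravarty, Orlin and Rothblum [COR], and the partition polytope is also the tool of [PehlNeill].

The second route linearizes. One takes a supporting plane of $f$ at each block sum and reassigns every point to the plane whose linear part is largest there. With a consistent rule for ties, the shape of an upper envelope of lines makes the new blocks consecutive. Arguments of this kind underlie the separation theorems of [BDKN] and [BHR]. The former is applied to channel quantization in [KY].

The third route, and the closest to ours, is that of Jackson, Scargle et al. [JS]. Suppose a block contains two points but misses a point of intermediate priority. They compare three moves: expel the lower point, expel the upper point, or absorb the middle point. With strict convexity and strictly ordered priorities, one of these moves strictly improves the score.

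We borrow the three moves, but we do not look for a strict improvement. In Jensen's inequality the absorbing move always carries positive weight, so at an optimum *that particular move costs nothing*. A block that is as large as possible therefore has no gaps.

To state this, let $K=\mathcal W(g(p_1),g(p_n))\cup\{0\}$, a convex cone containing every $p_S$. A convex score function remains convex when the origin is included. Indeed, for $p\in K\setminus\{0\}$ and $0<\lambda<1$, let $\varepsilon\downarrow0$ in

$$f(\lambda p+(1-\lambda)\varepsilon p)\le\lambda f(p)+(1-\lambda)f(\varepsilon p).$$

**Lemma 1.** *Let $f$ be a convex score function, and let $u,v,w\in K\setminus\{0\}$ satisfy $g(u)\le g(v)\le g(w)$. Let $a,b\in K$ be such that $a-u,\ a-w,\ b-v\in K$, and set*

$$\varphi(d)=f(a+d)+f(b-d).$$

*If $\varphi(-u)\le\varphi(0)$ and $\varphi(-w)\le\varphi(0)$, then $\varphi(v)\ge\varphi(0)$.*

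*Proof.* The point $(g(v),1)$ is a convex combination of $(g(u),1)$ and $(g(w),1)$. Rescaling gives $v=\alpha u+\beta w$ with $\alpha,\beta\ge0$. Thus $0$ is the weighted mean of $v,-u,-w$ with weights $1,\alpha,\beta$. These three points lie in the convex set $\{d:a+d,\ b-d\in K\}$, on which $\varphi$ is convex. Hence

$$(1+\alpha+\beta)\varphi(0)\le\varphi(v)+\alpha\varphi(-u)+\beta\varphi(-w)\le\varphi(v)+(\alpha+\beta)\varphi(0).\qquad\square$$

### 1.2 Exchange results for convex score functions

*Proof of Theorem 1.* (i) We use induction on $n$, for all $t$ at once. Among the maximizers of (1), choose one in which the block $A$ containing $n$ has the most elements. Let $i=\min A$.

Suppose some $j$ with $i<j<n$ lies in another block $B$. In Lemma 1 take $(a,b)=(p_A,p_B)$ and $(u,v,w)=(p_i,p_j,p_n)$. Then

$$\varphi(-p_i)-\varphi(0),\qquad\varphi(-p_n)-\varphi(0),\qquad\varphi(p_j)-\varphi(0)$$

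are the changes in score caused by moving $i$ to $B$, moving $n$ to $B$, and moving $j$ to $A$, respectively. Each move is feasible for (1), since an emptied block scores $0$ and can be discarded. By optimality the first two changes are at most $0$, so by the lemma the third is at least $0$. Moving $j$ to $A$ therefore gives a maximizer with a larger block containing $n$, a contradiction.

Hence $A=U_i^n$. If $i=1$ we are done, and this covers $n=1$. Otherwise the remaining blocks partition $U_1^{i-1}$ into at most $t-1$ sets. By induction they can be replaced by at most $t-1$ consecutive blocks without lowering the score.

(ii) Take a consecutive maximizer of (1). As long as it has fewer than $t\le n$ blocks, some block can be cut into two consecutive sets. By subadditivity the cut does not lower the score. We arrive at a consecutive maximizer of (1) with exactly $t$ blocks, and it also maximizes (2).

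(iii) It suffices to search the consecutive partitions, which the classical recursion of Bellman [Bell] does. We may assume $t\le n$. For $s\le k$, let $M(s,k)$ be the best score of a partition of $U_1^k$ into exactly $s$ consecutive blocks. Distinguishing cases by the last block gives

$$M(1,k)=F(U_1^k),\qquad M(s,k)=\max_{s\le j\le k}\left\{M(s-1,j-1)+F(U_j^k)\right\}\quad(s\ge2).$$

Once the prefix sums of the $p_i$ are stored, each $F(U_j^k)$ costs $\mathcal O(1)$ operations. There are at most $nt$ entries with $s\le t$, and each costs $\mathcal O(n)$. Under CPP the value of (2) is $M(t,n)$. Under WCPP the value of (1) is $\max_{s\le t}M(s,n)$. Recording a maximizing $j$ for each entry recovers an optimal partition. $\square$

Lemma 1 does not require $a$ and $b$ to come from disjoint sets. Applied to a union and an intersection, it gives (3).

*Proof of Proposition 1.* If $U$ and $V$ are nested, (3) is an equality. If they are disjoint, it follows from subadditivity and $F(\emptyset)=0$.

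Otherwise, after swapping $U$ and $V$ if necessary, the sets $U\setminus V$, $U\cap V$, $V\setminus U$ are nonempty and occur in this order from left to right. Call their sums $u,v,w$. Since $g(p_S)$ is the mean of the $g(p_i)$, $i\in S$, with weights $y_i$, we have $g(u)\le g(v)\le g(w)$. In Lemma 1 take $a=u+v+w$ and $b=v$. Then

$$\begin{aligned}
\varphi(0)&=F(U\cup V)+F(U\cap V),\\
\varphi(-u)=\varphi(-w)&=F(U)+F(V),\\
\varphi(v)=f(p_U+p_V)&\le F(U)+F(V),
\end{aligned}$$

where the last line uses subadditivity. If (3) failed, all of $\varphi(-u)$, $\varphi(-w)$, $\varphi(v)$ would be less than $\varphi(0)$, contradicting the lemma. $\square$

**Example:** The absorbing move may empty a block, which is why (ii) needs an extra hypothesis. Take the convex score function $f(x,y)=y^2$, the points $(2,2),(2,1),(6,2)$, and $t=2$. Both consecutive partitions with two blocks score $13$, while $\{\{1,3\},\{2\}\}$ scores $17$, so CPP fails. Absorbing the middle point gives the one-block partition, which scores $25$ and solves (1).

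### 1.3 Notes on the proofs

(i) *Scope.* The proofs evaluate $f$ only on $K$, so convexity and subadditivity are needed only there. In particular, they also give the variants WCPP$(\mathbb R^+)$ and CPP$(\mathbb R^+)$ of [Pehl], in which the $x_i$ are positive, when $f$ satisfies the hypotheses only on the positive quadrant.

(ii) *What is saved in Theorem 1.* Compared with the polyhedral route, there are no vertices to identify and no process of pairwise rearrangement to control. Compared with linearization, there is no supporting hyperplane theorem, no envelope of lines and no rule for ties. Compared with the strict form of the three-move argument, there is no need for a perturbation or separate cases to handle non-strict convexity and equal priorities. What remains is the definition of convexity and the choice of a largest block.

(iii) *What is saved in Proposition 1.* The proof in [Pehl] reduces (3) to a diminishing returns condition, shows that $f$ is homogeneous, applies Euler's identity, and determines the sign of a mixed partial derivative on a parallelogram. One substitution in Lemma 1 replaces these four steps.

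(iv) *Attribution.* The statements are not claimed as new. For costs of the homogeneous form $y\,h(x/y)$, the overlapping case of (3) is known in channel quantization as the quadrangle inequality; see [IO] and [HCSM, Theorem 3]. The splitting step and the recursion in Theorem 1 are standard. The contributions here are the one-sided form of the three-move argument, its combination with a largest block, and the deduction of (3) from the same lemma. The accounts in Section 1.1 of how the earlier proofs proceed rest on memory and on descriptions in [Pehl] and [KY], and have not been rechecked against the originals.
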